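\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Accelerated black-box sampling for weakly smooth potentials using Gaussian smoothing and lazy gradient updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sampling from a log-concave density on $\R^d$ whose potential has an $\alpha$-H\"older subgradient and is accessible only through its values. For $\alpha<1$, the best guarantees linear in $d$ require order $d\kappa$ evaluations, where $\kappa$ is the condition number appropriate to weak smoothness. We reduce this to $\widetilde O(d\kappa^{(1+3\alpha)/(1+5\alpha)})$ in a range of parameters that includes every case where this quantity is at most $d^2$. The guarantee holds in Wasserstein and total variation distance, is polylogarithmic in the accuracy, needs no warm start, and extends to potentials that are not strongly convex. The exponent of $\kappa$ is below one for every $\alpha>0$, and no such gain is possible at $\alpha=0$. The main tool is a pathwise bound on how often the gradient of a convex potential can change substantially along the underdamped Langevin diffusion.
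\end{abstract}
\end{frontmatter}

\section{Introduction}
Many computations in Bayesian statistics and machine learning require samples from a density
\[
\pi(x)=e^{-U(x)}\Big/\int_{\R^d}e^{-U(y)}\,dy
\]
with a convex potential $U$. The usual theory of Langevin Monte Carlo assumes that $\nabla U$ is Lipschitz and can be evaluated. Chatterji et al.\ \cite{CDJB} weakened the first assumption to H\"older continuity, with constant $L$ and exponent $\alpha\in[0,1]$, by using the Gaussian smoothing of \cite{NS}. Doan, Dang and Nguyen \cite{DDN} also removed the second. They add a regularizer $\lambda\|x\|^2/2$, estimate gradients from function values, and bound the Wasserstein distance between their iterates and $\pi$. The step size, the smoothing and the regularizer each leave a bias in this bound, so the resulting cost is polynomial in the inverse accuracy.

Later black-box methods have polylogarithmic dependence on the accuracy. To compare them, put
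\begin{equation}\label{eq:Lambda}
\Lambda=L^{\frac{2}{1+\alpha}}d^{-\frac{1-\alpha}{1+\alpha}},\qquad \kappa=1+\Lambda/\lambda .
\end{equation}
For the regularized target, random walk Metropolis uses $\widetilde O(d\kappa)$ evaluations when $\alpha=1$ \cite{ALPW}. The sampler of Gopi, Lee and Liu \cite{GLL} for Lipschitz potentials uses $\widetilde O(L^2/\lambda)$, which is again of order $d\kappa$. The zeroth-order proximal sampler of Chen, Chewi, Daskalakis and Rakhlin \cite[Theorem 3.5]{CCDRb} covers all $\alpha$. Its step size is of order $1/(d\Lambda)$, which leads to the same product $d\kappa$. A sublinear power of $\kappa$ is available for smooth potentials with a gradient oracle: Chen, Chewi, Rakhlin and Zhang \cite{CCRZ} use $\widetilde O(\kappa^{2/3}d^{1/3})$ gradients.

In this paper we show that acceleration is possible from function values under any positive amount of H\"older smoothness, with a cost linear in $d$. We replace $d\kappa$ by $d\kappa^{(1+3\alpha)/(1+5\alpha)}$; for example, the cost is $d\kappa^{5/7}$ when $\alpha=1/2$.

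The closest work is \cite{CCRZ}. From it we take the plan of simulating the underdamped diffusion by rejection on path space, with Girsanov's formula integrated by parts, and of combining this with accelerated entropy decay \cite{Lu}. The rejection rule is that of \cite{CCDRa}, with roots in \cite{BR}. Reusing an old gradient as a control variate is also a known idea \cite{JZ,DL}. We add two ingredients. The first is an estimator of the Girsanov weight that uses six function values and needs no Lipschitz gradient. The second, which determines the exponent, is a convexity argument showing that the stored gradient must be replaced much less often than H\"older continuity alone suggests.

Section 2 gives the assumptions and the properties of the smoothing. Section 3 describes the sampler and proves the main theorem, and Section 4 concludes. Quoted results are stated in Appendix A, and the lemmas are proved in Appendix B.

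\section{Weakly smooth potentials and Gaussian smoothing}
We write $\|\cdot\|$ for the Euclidean norm and $\nabla U(x)$ for any subgradient. An algorithm may ask for the exact value of $U$ at any point, and its cost is the number of such evaluations. The assumptions are those of \cite{DDN}.

\medskip
\noindent A.1 The potential $U:\R^d\to\R$ is convex.

\smallskip
\noindent A.2 For known $L<\infty$ and $\alpha\in[0,1]$, and all $x,y$, we have $\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|^\alpha$, where $0^0=1$.

\begin{rem}
The number $\Lambda$ in \eqref{eq:Lambda} is obtained by eliminating $s$ from $Ls^{1+\alpha}=\Lambda s^2=d$. It is the effective curvature over distances on which the potential grows by $d$. It equals $L$ for $\alpha=1$ and $L^2/d$ for $\alpha=0$.
\end{rem}

We will apply one sampler to several rescaled and regularized versions of $U$. We therefore describe it for a convex $F:\R^d\to\R$, with target $\nu\propto e^{-F}$, under the following conditions.

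\medskip
\noindent C.1 There is a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\|\nabla F(x)-\nabla F(y)\|\le\omega(\|x-y\|)$. Numbers $\kappa\ge1$ and $N\in[\sqrt\kappa,\kappa]$ are given such that
\[
\omega\big(\sqrt{d/\kappa}\big)\le2\sqrt{d\kappa},\qquad
\omega(r_0)\le2\sqrt{dN},\qquad r_0:=\max\{N^{-1},\,\kappa\sqrt d\,N^{-5/2}\}.
\]

\noindent C.2 We have $\liminf_{\|x\|\to\infty}F(x)/\|x\|^2>0$, and for every $1$-Lipschitz $\varphi$ there is a number $m_\varphi$ with
\begin{equation}\label{eq:conc}
\nu(|\varphi-m_\varphi|\ge t)\le Ae^{-t^2/A}\qquad(t\ge0),
\end{equation}
where $A=12$.

\medskip
The letters $C,c$ denote positive absolute constants. Fix an integer $\ell\ge C_0\log(2d\kappa)$, where the absolute constant $C_0$ is chosen last. A quantity is \emph{negligible} if it is at most $C(d\kappa\ell)^Ce^{-c\ell}$. Square roots of negligible quantities, and sums of $C(d\kappa\ell)^C$ of them, are negligible. Put
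\begin{gather*}
n=d\ell,\quad \Gamma=\sqrt{n\kappa},\quad G=\sqrt{nN},\quad \rho=\sqrt{n/\kappa},\quad r=\sqrt\ell\,r_0,\\
\mu=\frac1{\sqrt n\,N\ell},\qquad \tau=\frac1{nN\ell^2},\qquad \iota=e^{-\ell}.
\end{gather*}
Here $\Gamma$ is the size of a typical gradient, $G$ is the error tolerated in the stored gradient, and $\tau$ is the time step. Concavity gives $\omega(ts)\le t\omega(s)$ for $t\ge1$. Hence $1\le G\le\Gamma$ and
\begin{equation}\label{eq:rel}
\begin{gathered}
\omega(\rho)\le2\Gamma,\qquad \omega(r)\le2G,\qquad \mu\sqrt n\le\min\{r,\rho\},\qquad rG\ge\Gamma^2/N^2,\\
\mu\Gamma\le1/\ell,\qquad \tau\sqrt n=\mu/\ell,\qquad \tau G^2=1/\ell^2 .
\end{gathered}
\end{equation}

Throughout, $\xi,\xi',\zeta,\zeta_i$ are independent $\mathcal N(0,I_d)$ vectors. Note that $\|\xi\|>\sqrt n$ has negligible probability. Define the Gaussian smoothing, its Gibbs distribution and the finite difference by
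\[
f(x)=\E F(x+\mu\xi),\qquad \nu_\mu\propto e^{-f},\qquad
\partial_aF(y)=\frac{F(y+\iota a)-F(y)}{\iota}.
\]
For convex $\phi$, let $D_\phi(y,x)=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}$.

\begin{lem}\label{lem:smooth}
Under C.1 and C.2 the following hold.

(i) The function $f$ is convex and $C^\infty$, its derivatives of each order at least two are bounded, $\nabla f$ has modulus $\omega$, and $0\le f-F\le d$.

(ii) If $\|\xi\|\le\sqrt n$, then $\|\nabla F(x+\mu\xi)-\nabla f(x)\|\le4G$.

(iii) For fixed $x$ and $a$, $\E|\partial_aF(x+\mu\xi)-\ip{\nabla F(x+\mu\xi)}{a}|\le2\iota G\|a\|^2/\mu$.

(iv) For $\phi\in\{F,f\}$ and $s>0$,
\[
D_\phi(y,x)\ge s\big(\|\nabla\phi(y)-\nabla\phi(x)\|-\omega(s)\big),\qquad
\|\nabla\phi(y)\|\le\Big(2+\frac{\phi(y)-\min F}{n}\Big)\Gamma .
\]

(v) If $F(x)-\min F\le3n$, then on the ball of radius $\mu\sqrt n$ about $x$ the function $F$ is $7\Gamma$-Lipschitz and is at most $F(x)+n/2$.
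\end{lem}
\begin{proof}See Appendix B.1.\end{proof}

\section{Black-box sampling for regularized and unregularized potentials}
Assume C.1 and C.2, and suppose for now that we have a point $z$ with
\begin{equation}\label{eq:start}
F(z)-\min F\le3n .
\end{equation}
We will simulate the underdamped Langevin diffusion
\begin{equation}\label{eq:uld}
dX_t=V_t\,dt,\qquad dV_t=-(\nabla f(X_t)+V_t)\,dt+\sqrt2\,dB_t
\end{equation}
from $(X_0,V_0)\sim\mathcal N(z,\mu^2I_d)\otimes\mathcal N(0,I_d)$. We take $K=\lceil\ell/\tau\rceil$ steps of length $\tau$, ending at time $T=K\tau\in[\ell,2\ell]$. The energy of a state is $H(x,v)=f(x)-\min F+\|v\|^2/2$.

We use the following \emph{rejection rule} \cite{CCDRa}. Draw a proposal and an independent $J\sim\mathrm{Poisson}(2)$. Given the proposal, draw independent copies $\widehat Y_1,\dots,\widehat Y_J$ of an estimator $\widehat Y$. Accept with probability $\prod_{j\le J}(1+[\widehat Y_j])/2$, where $[\cdot]$ denotes projection onto $[-1,1]$. Repeat until acceptance.

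The sampler keeps a state $(x,v)$ and a stored gradient $g$. A \emph{run} consists of $K$ repetitions of steps (a) and (b) below.

\medskip
\noindent\textbf{(a) Test the stored gradient.} Draw $Z=x+\mu\xi$ and compute
\[
\chi=\Big(\frac1\ell\sum_{i=1}^{\ell}\big(\partial_{\zeta_i}F(Z)-\ip{g}{\zeta_i}\big)^2\Big)^{1/2}.
\]
If $\chi>30G$, \emph{refresh} $g$ by setting $g=(\partial_{e_1}F(Z),\dots,\partial_{e_d}F(Z))$, where the $e_i$ are the coordinate vectors. In the first repetition, refresh without testing.

\begin{lem}\label{lem:test}
Fix $x$ and the incoming $g$. Except with negligible probability, step (a) ends with $\|g-\nabla f(x)\|\le66G$. Moreover, a refreshed vector is within $5G$ of $\nabla f(x)$, and a vector discarded by the test is at distance at least $10G$ from $\nabla f(x)$.
\end{lem}
\begin{proof}See Appendix B.2.\end{proof}

\noindent\textbf{(b) Advance by time $\tau$.} Propose a path of
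\begin{equation}\label{eq:prop}
dX_t=V_t\,dt,\qquad dV_t=-(g+V_t)\,dt+\sqrt2\,dB_t,\qquad (X_0,V_0)=(x,v),
\end{equation}
on $[0,\tau]$. Write
\[
u_t=\frac{X_t-x}{\mu},\qquad k_t(\xi)=e^{\ip{\xi}{u_t}-\|u_t\|^2/2},\qquad
\widehat q(\xi,a)=\partial_aF(x+\mu\xi)-\ip ga .
\]
The time derivative of $k_t$ is $\dot k_t(\xi)=k_t(\xi)\ip{\xi-u_t}{V_t}/\mu$. With $t$ uniform on $[0,\tau]$, apply the rejection rule to
\begin{equation}\label{eq:est}
\widehat Y=-\frac{\widehat q(\xi,B_\tau)+\tau\dot k_t(\xi)\,\widehat q(\xi,B_\tau-B_t)}{\sqrt2}
-\frac\tau4\,k_t(\xi)k_t(\xi')\,\widehat q(\xi,\zeta)\,\widehat q(\xi',\zeta).
\end{equation}
Replace $(x,v)$ by the endpoint of the accepted path.

Each copy of $\widehat Y$ uses six values of $F$. Only finitely many times of the path are needed. They can be drawn first, after which $(X,V,B)$ at those times is an explicit Gaussian vector. The weights $k_t$ allow every evaluation to be based at a point independent of $B$. This independence keeps the estimator small in high dimension.

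\begin{lem}\label{lem:step}
If $H(x,v)\le8n$ and $\|g-\nabla f(x)\|\le66G$, the law of the output of step (b) is within negligible total variation distance of the time-$\tau$ law of \eqref{eq:uld} started at $(x,v)$.
\end{lem}
\begin{proof}See Appendix B.3.\end{proof}

A refresh costs $d+1$ evaluations, so we must count refreshes. H\"older continuity alone permits one whenever the particle has moved a distance $r$. Balancing costs on that basis would give only the exponent $(1+\alpha)/(1+2\alpha)$. The next lemma does better by charging each refresh to the total curvature met along the path.

\begin{lem}\label{lem:count}
Assume \eqref{eq:start}. Except with negligible probability, the diffusion \eqref{eq:uld} has both of the following properties.

(i) $H(X_t,V_t)\le8n$ for all $t\le T$.

(ii) If $0\le t_0<\dots<t_k\le T$ are multiples of $\tau$ and $\|\nabla f(X_{t_j})-\nabla f(X_{t_{j-1}})\|\ge3G$ for every $j$, then $k\le CN\ell^{5/2}$.
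\end{lem}
\begin{proof}See Appendix B.4.\end{proof}

It remains to remove the smoothing bias. We do this by a final rejection step with an estimator made of value differences, as in \cite{GLL,CCDRb}. Smoothing followed by a final rejection also appears in \cite{STR}.

\medskip
\noindent\textbf{(c) Remove the smoothing.} Propose $(y,\xi)$, where $y$ is the last position of a fresh run. Apply the rejection rule with $\widehat Y=F(y+\mu\xi')-F(y+\mu\xi)$, drawing a new $\xi'$ for each copy. Output $y+\mu\xi$ for the accepted pair.

\begin{lem}\label{lem:bias}
(i) If the proposals $y$ in step (c) have law $\nu_\mu$, the output is within negligible total variation distance of $\nu$.

(ii) Under \eqref{eq:start}, the law of $X_T$ in \eqref{eq:uld} is within negligible total variation distance of $\nu_\mu$.
\end{lem}
\begin{proof}See Appendix B.5.\end{proof}

To state the main result, let $\overline U=U+\lambda\|\cdot\|^2/2$, let $\overline\pi\propto e^{-\overline U}$, and define
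\begin{equation}\label{eq:N}
N_\alpha(\kappa)=\max\Big\{\kappa^{\frac{1+3\alpha}{1+5\alpha}},\ \big(\kappa^{1+\alpha}d^{-\alpha}\big)^{\frac1{1+2\alpha}}\Big\}.
\end{equation}
The first term attains the maximum when $\kappa^{1-\alpha}\le d^{1+5\alpha}$. In particular, it does so whenever it is at most $d$.

\begin{thm}\label{thm:main}
Assume A.1 and A.2, and let $0<\varepsilon\le1/2$.

(i) Let $\lambda>0$ and $\kappa=1+\Lambda/\lambda$, and let $R$ be a known bound on the norm of the minimizer of $\overline U$. There is an algorithm that always uses at most
\[
C\,d\,N_\alpha(\kappa)\log^7\frac{d\kappa(2+\sqrt\lambda R)}{\varepsilon}
\]
values of $U$, and whose output law $\widehat\pi$ satisfies $\TV(\widehat\pi,\overline\pi)\le\varepsilon$ and $W_2(\widehat\pi,\overline\pi)\le\varepsilon/\sqrt\lambda$.

(ii) Suppose that $\pi\propto e^{-U}$ has $\E_\pi\|x\|^2\le R^2$ and Poincar\'e constant at most $\sigma^2$, where $R$ and $\sigma\in[R/d,R]$ are known. Let $\kappa=1+\Lambda R\sigma$. There is an algorithm that always uses at most
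\[
C\,d\,N_\alpha(\kappa)\log^8\frac{d\kappa}{\varepsilon}
\]
values of $U$, and whose output law satisfies $\TV(\widehat\pi,\pi)\le\varepsilon$ and $W_2(\widehat\pi,\pi)\le\varepsilon R$.
\end{thm}

The Poincar\'e hypothesis in (ii) is no restriction. By (F3) of Appendix A, one can take $\sigma=R$ after multiplying $R$ by an absolute constant.

\begin{proof}
\emph{Step 1: the sampler under C.1, C.2 and \eqref{eq:start}.}
Consider an ideal run, in which step (b) is replaced by the exact transition of \eqref{eq:uld}. We have $K\le2dN\ell^4$. So, except with negligible probability, the conclusion of Lemma \ref{lem:count} holds and that of Lemma \ref{lem:test} holds at every step. On this event the hypotheses of Lemma \ref{lem:step} are always satisfied. Also, the values of $\nabla f$ at consecutive refreshes differ by at least $10G-5G$, so there are at most $CN\ell^{5/2}$ refreshes.

By Lemma \ref{lem:step}, we can couple the actual run with the ideal one, step by step, so that they agree except with negligible probability. Each test uses $\ell+1$ evaluations. By Lemma \ref{lem:rej}, each step (b) uses at most $24\ell$, again except with negligible probability. A run therefore costs at most
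\[
CK\ell+CdN\ell^{5/2}\le CdN\ell^5 .
\]

By Lemma \ref{lem:bias}(ii), the first $\ell$ runs can be coupled with independent draws from $\nu_\mu$, with negligible probability of disagreement. By Lemma \ref{lem:rej}, step (c) needs no more runs than this, except with negligible probability. Stop the algorithm and output $z$ if it would exceed $CdN\ell^6$ evaluations. Lemma \ref{lem:bias}(i) now shows that the output is within negligible total variation distance of $\nu$.

\emph{Step 2: checking C.1.}
The change of variable $x\mapsto\sqrt\lambda x$ replaces $(L,\lambda,R)$ by $(L\lambda^{-(1+\alpha)/2},1,\sqrt\lambda R)$ and preserves $\Lambda/\lambda$. So assume $\lambda=1$. Then $\nabla\overline U$ has modulus $\omega(s)=Ls^\alpha+s$, and $L\le\kappa^{(1+\alpha)/2}d^{(1-\alpha)/2}$. Both terms of $\omega(\sqrt{d/\kappa})$ are thus at most $\sqrt{d\kappa}$.

Take $N=N_\alpha(\kappa)$, which lies in $[\kappa^{2/3},\kappa]$. Then $r_0\le\sqrt{dN}$, and the two terms in \eqref{eq:N} give, respectively,
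\begin{align*}
L\big(\kappa\sqrt d\,N^{-5/2}\big)^\alpha&\le\big(d\,\kappa^{1+3\alpha}N^{-5\alpha}\big)^{1/2}\le\sqrt{dN},\\
LN^{-\alpha}&\le\big(d\,\kappa^{1+\alpha}d^{-\alpha}N^{-2\alpha}\big)^{1/2}\le\sqrt{dN}.
\end{align*}
This proves C.1.

\emph{Step 3: proof of (i).}
Take $\ell=\lceil C_0\log(d\kappa(2+R)/\varepsilon)\rceil$. Then $\overline U(0)-\min\overline U\le R\omega(R)\le2^\ell$. For $\theta\ge1$ put $F_\theta(x)=\overline U(\sqrt\theta x)/\theta$. Its gradient has modulus $\omega(\sqrt\theta s)/\sqrt\theta\le\omega(s)$, so C.1 holds with the same $\kappa$ and $N$. It is $1$-strongly convex, so C.2 holds by (F3).

Begin with $z=0$. For $\theta=2^\ell,2^{\ell-1},\dots,1$, apply Step 1 to $F_\theta$ from $z/\sqrt\theta$, and replace $z$ by $\sqrt\theta$ times the output. If $\overline U(z)-\min\overline U\le2\theta n$ before a stage, then \eqref{eq:start} holds. By Lemma \ref{lem:energy}(i), the gap after that stage is at most $\theta n$, except with negligible probability. This is the condition for the next stage. By induction, the final $z$ is within negligible total variation distance of $\overline\pi$. The total cost is at most $CdN\ell^7$.

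Output $0$ instead of $z$ if $\|z\|>R+\sqrt{2n}$. By strong convexity and Lemma \ref{lem:energy}(i), this happens with negligible probability, and $\E_{\overline\pi}\|x\|^4\le C(R^2+d)^2$. For large $C_0$ we get $\TV(\widehat\pi,\overline\pi)\le e^{-c\ell}\le\varepsilon$. Inequality \eqref{eq:w2} then gives $W_2^2\le C(R^2+n)e^{-c\ell/2}\le\varepsilon^2$.

\emph{Step 4: proof of (ii).}
We regularize only outside a ball. With $C_1$ a large absolute constant, put
\[
m=C_1\log\frac1\varepsilon,\qquad R_1=mR,\qquad \lambda=\frac1{R_1\sigma},\qquad
\widetilde U(x)=U(x)+\frac\lambda2(\|x\|-R_1)_+^2 ,
\]
and let $\widetilde\pi\propto e^{-\widetilde U}$. By (F3), $\pi(\|x\|>R_1)\le6e^{1-m}\le1/2$. Consequently
\[
\TV(\widetilde\pi,\pi)\le6e^{1-m},\qquad
\widetilde\pi(x)\le2\pi(x)e^{-\lambda(\|x\|-R_1)_+^2/2}.
\]
Let $\varphi$ be $1$-Lipschitz. For $t\le4R_1$, (F3) gives
\[
\widetilde\pi(|\varphi-\E_\pi\varphi|\ge t)\le12e^{-t/\sigma}\le12e^{-\lambda t^2/4}.
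\]
For $t>4R_1$, use $|\varphi(x)-\E_\pi\varphi|\le\|x\|+R$. The same event then forces $\|x\|-R_1\ge t/2$, so its probability is at most $2e^{-\lambda t^2/8}$. The added penalty is convex, grows quadratically, and has a $\lambda$-Lipschitz gradient. After the rescaling of Step 2, $\widetilde U$ therefore satisfies C.1 and C.2 with parameters
\[
\kappa'=1+\Lambda/\lambda\le m\kappa,\qquad N_\alpha(\kappa')\le mN_\alpha(\kappa).
\]

To find a starting point, apply Step 3 to $\overline U$ with this $\lambda$. Lemma \ref{lem:energy}(i) and $\lambda R^2\le d$ give
\[
\min\overline U\le\E_\pi\overline U\le\min U+3d .
\]
In particular the minimizer of $\overline U$ has norm at most $\sqrt{6d/\lambda}$, so Step 3 applies with $\ell=O(\log(d\kappa/\varepsilon))$. Since $U\le\widetilde U\le\overline U$, its final point satisfies $\widetilde U(z)-\min\widetilde U\le n+3d\le3n$, except with negligible probability.

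Apply Step 1 to the rescaled $\widetilde U$ from this point, undo the rescaling, and output $0$ if the result has norm above $R_1$. The cost is at most $CdmN_\alpha(\kappa)\ell^7$. The distance to $\pi$ in total variation is at most $Ce^{-m}+e^{-c\ell}$. Since $\E_\pi\|x\|^4\le CR^4$ by (F3), inequality \eqref{eq:w2} gives
\[
W_2^2(\widehat\pi,\pi)\le Cm^2R^2\big(e^{-m}+e^{-c\ell}\big)^{1/2}.
\]
Both claims follow for large $C_1$ and $C_0$.
\end{proof}

\begin{rem}
For $\alpha>0$, both powers of $\kappa$ in \eqref{eq:N} are less than one, so part (i) improves the $d\kappa$ bounds by a power of $\kappa$. For the unregularized target of \cite{DDN}, the bounds of \cite[Theorem 3.5]{CCDRb} are of order $d^2\Lambda\sigma^2$, from a start with R\'enyi divergence of order $d$, and $d\Lambda R^2/\varepsilon^2$. Part (ii) improves on both, because $R\sigma\le\min\{d\sigma^2,R^2\}$. The use of the product of a radius and a Poincar\'e scale follows an idea of Kook and Vempala \cite{KVa}.

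One can also run a gradient method with finite differences, at $d+1$ values per gradient. For weakly smooth potentials, \cite{FYC,CCDRa} then give order $d^{1+1/(1+\alpha)}\kappa$ values. In the smooth case only, \cite{CCRZ} gives $d^{4/3}\kappa^{2/3}$, and \cite{Guo}, building on \cite{OAI}, gives $(d\kappa)^{1+o(1)}$ at fixed accuracy. Samplers for general log-concave densities, such as \cite{KVb}, have bounds at least quadratic in $d$ and can be preferable when $\kappa$ is very large.
\end{rem}

\begin{rem}
Steps 1 and 3 apply to any concave modulus. Suppose that a $1$-strongly convex potential has $\omega(s)=L+\beta s$ with $\beta\ge1$, as does the sum of a smooth term and a Lipschitz term. Take $\kappa=\beta+L^2/d$ and $N=\beta^{2/3}+L^2/d$. Then $\beta\le\kappa\le N^{3/2}$, and C.1 follows. The cost is $\widetilde O(d\beta^{2/3}+L^2)$, and only values of the sum are needed.
\end{rem}

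At $\alpha=0$, Theorem \ref{thm:main} gives $\widetilde O(d\kappa)$. A reduction from the optimization lower bound of \cite{ZZQL} shows that this is optimal, up to logarithms, for $\kappa\le d$.

\begin{prop}\label{prop:lower}
Let $\alpha=0$, and let $d$ and $\kappa$ exceed an absolute constant. In the setting of Theorem \ref{thm:main}(i) with $R=\lambda^{-1/2}$, every algorithm with total variation error at most $1/20$ needs $\widetilde\Omega(d\min\{d,\kappa\})$ evaluations in the worst case.
\end{prop}
\begin{proof}See Appendix B.6.\end{proof}

\section{Conclusion}
We have given a black-box sampler for weakly smooth convex potentials whose cost is linear in the dimension, polylogarithmic in the accuracy, and sublinear in the condition number for every $\alpha>0$. For $\kappa\le d$, the bound $d\kappa$ can therefore be improved by a power of $\kappa$ exactly when $\alpha>0$. We do not prove that the exponent $(1+3\alpha)/(1+5\alpha)$ is optimal for $\alpha>0$, and we leave open the best exponent for $0<\alpha<1$.

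\appendix
\section{Distance measures and quoted results}
We write $\TV(P,Q)=\sup_S|P(S)-Q(S)|$ and $\KL$ for relative entropy. The squared Wasserstein distance $W_2^2(P,Q)$ is the infimum of $\E\|X-X'\|^2$ over couplings of $P$ and $Q$. A maximal coupling and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:w2}
W_2^2(P,Q)\le2\Big(\sqrt{\E_P\|x\|^4}+\sqrt{\E_Q\|x\|^4}\Big)\sqrt{\TV(P,Q)} .
\end{equation}
A law $P$ satisfies $\mathrm{LSI}(a)$ if $\KL(Q\|P)\le(2a)^{-1}\E_Q\|\nabla\log(dQ/dP)\|^2$ for all $Q$. Its Poincar\'e constant is at most $\sigma^2$ if $\mathrm{Var}_P\varphi\le\sigma^2\E_P\|\nabla\varphi\|^2$ for all smooth $\varphi$. We use the following results.

\smallskip
\noindent(F1) \cite[Theorem 2.3, with quadratic growth]{Lu}. Let $f$ be convex and $C^\infty$, with bounded derivatives of each order at least two, and with $\liminf_{\|x\|\to\infty}f(x)/\|x\|^2>0$. Suppose that the law proportional to $e^{-f}$ satisfies $\mathrm{LSI}(a)$. Let $p_t$ be the law of \eqref{eq:uld} and $p_\infty\propto e^{-f(x)-\|v\|^2/2}$. Then $\KL(p_t\|p_\infty)\le C_ae^{-c_at}\KL(p_0\|p_\infty)$, with positive constants depending only on $a$. (The lower bound on the growth of $\|\nabla f\|$ required in \cite{Lu} follows here from convexity.)

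\smallskip
\noindent(F2) \cite{Mil}. A smooth positive log-concave density satisfying \eqref{eq:conc} for some $A$ satisfies $\mathrm{LSI}(a)$ with $a>0$ depending only on $A$.

\smallskip
\noindent(F3) \cite{BGL,KLS}. Let $\varphi$ be $1$-Lipschitz. If $P$ has a $1$-strongly convex potential, then $P(|\varphi-\E\varphi|\ge t)\le2e^{-t^2/2}$. If $P$ has Poincar\'e constant at most $\sigma^2$, this probability is at most $6e^{-t/\sigma}$. Every log-concave $P$ has Poincar\'e constant at most $C\E_P\|x\|^2$.

\smallskip
\noindent(F4) \cite[Theorem 6]{ZZQL}. For large $d$ and small $\eta$, a randomized algorithm that finds, with probability at least $0.9$, an $\eta$-minimizer of every convex $2$-Lipschitz function on the unit ball needs $\widetilde\Omega(d\min\{d,\eta^{-2}\})$ exact values. This is used only in Proposition \ref{prop:lower}.

\smallskip
We also use the exponential supermartingale inequality: for a continuous local martingale with $M_0=0$,
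\begin{equation}\label{eq:mart}
\Pr\Big(\sup_{t\ge0}\big(M_t-\tfrac12\langle M\rangle_t\big)\ge\ell\Big)\le e^{-\ell}.
\end{equation}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:smooth}}
(i) Averaging preserves convexity and the modulus of the gradient. By \eqref{eq:rel} and concavity,
\begin{equation}\label{eq:osc}
\omega(\mu\|\xi\|)\le2G(1+\|\xi\|/\sqrt n).
\end{equation}
Since $0\le D_F(x+\mu\xi,x)\le\mu\|\xi\|\,\omega(\mu\|\xi\|)$, taking expectations gives $0\le f-F\le4\mu G\sqrt d\le d$. Differentiate the Gaussian density in $\nabla f(x)=\E\nabla F(x+\mu\xi)$. This expresses each higher derivative as the expectation of $\nabla F(x+\mu\xi)-\nabla F(x)$ times a mean-zero polynomial in $\xi$. By \eqref{eq:osc}, it is bounded uniformly in $x$. In particular,
\[
\|\nabla^2f\|\le\mu^{-1}\big(\E\,\omega(\mu\|\xi\|)^2\big)^{1/2}\le4G/\mu .
\]

(ii) The vector $\nabla F(x+\mu\xi)$ is within $\omega(r)\le2G$ of $\nabla F(x)$. So is $\nabla f(x)$, because $\E\,\omega(\mu\|\xi\|)\le\omega(\mu\sqrt d)$.

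(iii) The quantity inside the absolute value is nonnegative by convexity. Its mean is $D_f(x+\iota a,x)/\iota$, and the Hessian bound applies.

(iv) Put $p=\nabla\phi(y)-\nabla\phi(x)$, which we may assume nonzero. The function $D_\phi(\cdot,x)$ is convex and nonnegative, has subgradient $p$ at $y$, and its gradient has modulus $\omega$. Hence
\[
0\le D_\phi(y-sp/\|p\|,x)\le D_\phi(y,x)-s\|p\|+s\omega(s).
\]
For the second inequality, let $x$ minimize $\phi$ and take $s=\rho=n/\Gamma$. Then use $\min\phi\ge\min F$.

(v) By (iv), $\|\nabla F(x)\|\le5\Gamma$. On the ball, the gradient changes by at most $\omega(\rho)\le2\Gamma$. Finally, $7\Gamma\mu\sqrt n\le7\sqrt n/\ell\le n/2$. \qed

\subsection{Proof of Lemma \ref{lem:test}}
Let $q=\nabla F(Z)-g$. Except with negligible probability, three things hold. First, $\|\xi\|\le\sqrt n$. Second, by chi-square concentration, $\ell^{-1}\sum_i\ip q{\zeta_i}^2$ lies between $\|q\|^2/4$ and $4\|q\|^2$. Third, by Lemma \ref{lem:smooth}(iii) and Markov's inequality, every finite difference in a direction $\zeta_i$ or $e_i$ has error at most $d^{-1/2}$. On this event,
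\[
\|q\|/2-1\le\chi\le2\|q\|+1 .
\]
So $\chi\le30G$ implies $\|q\|\le62G$, while $\chi>30G$ implies $\|q\|\ge14G$. A refreshed vector is within $1\le G$ of $\nabla F(Z)$. The three claims now follow from Lemma \ref{lem:smooth}(ii). \qed

\subsection{Proof of Lemma \ref{lem:step}}
Let $P$ and $Q$ be the path laws on $[0,\tau]$ of \eqref{eq:uld} and \eqref{eq:prop}, both started at $(x,v)$. Put $b_t=\nabla f(X_t)-g$. Since $\nabla f$ is Lipschitz, $b_t$ grows at most linearly in $\sup_{s\le t}\|B_s\|$. Girsanov's theorem thus applies and gives $dP/dQ=e^w$, where
\[
w=-\frac1{\sqrt2}\int_0^\tau\ip{b_t}{dB_t}-\frac14\int_0^\tau\|b_t\|^2dt .
\]
We check the hypotheses of Lemma \ref{lem:rej} with $S=\{\sup_{t\le\tau}\|V_t\|\le5\sqrt n\}$.

\emph{The event $S$.} By Lemma \ref{lem:energy}(ii), under $P$ the energy stays below $8n+d\tau+\ell\le10n$ with probability at least $1-e^{-\ell}$. So $P(S^c)$ is negligible. Under $Q$, solving \eqref{eq:prop} gives
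\[
\|V_t\|\le\|v\|+\tau\|g\|+2\sqrt2\sup_{s\le\tau}\|B_s\| .
\]
Here $\|v\|\le4\sqrt n$. By Lemma \ref{lem:smooth}(iv), $\tau\|g\|\le76\tau\Gamma\le\sqrt n/2$. The last term exceeds $\sqrt n/2$ with negligible probability, by the reflection principle in each coordinate. So $Q(S^c)$ is negligible.

On $S$, the relations \eqref{eq:rel} give
\begin{equation}\label{eq:onS}
\|u_t\|\le5/\ell,\qquad \tau\|V_t\|/\mu\le5/\ell,\qquad \|b_t\|\le66G+\omega(r)\le68G .
\end{equation}

\emph{The second moment.} The variable $e^{2w}$ is the stochastic exponential of $-\sqrt2\int\ip{b_t}{dB_t}$ multiplied by $\exp(\frac12\int\|b_t\|^2dt)$. The first factor has mean at most one. On $S$, the second is at most $\exp(68^2\tau G^2/2)\le C$. Hence $\E_Q[e^{2w}1_S]\le C$.

\emph{The estimator.} Put $q(\xi)=\nabla F(x+\mu\xi)-g$. Let $Y$ be \eqref{eq:est} with every $\widehat q(\xi,a)$ replaced by $\ip{q(\xi)}a$. Translating the Gaussian variable gives
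\[
b_t=\E_\xi[k_t(\xi)q(\xi)],\qquad \dot b_t=\E_\xi[\dot k_t(\xi)q(\xi)].
\]
The path $b$ is $C^1$, so
\[
\int_0^\tau\ip{b_t}{dB_t}=\ip{b_0}{B_\tau}+\int_0^\tau\ip{\dot b_t}{B_\tau-B_t}\,dt .
\]
Together with $k_0=1$ and $\|b_t\|^2=\E_\zeta\ip{b_t}\zeta^2$, this shows that $\E[Y\mid\text{path}]=w$.

Now take the path from $Q$, without conditioning on $S$. Let $\mathcal E$ be the event on which all of the following hold:
\begin{itemize}
\item $\|\xi\|,\|\xi'\|\le\sqrt n$, so that $\|q(\xi)\|,\|q(\xi')\|\le70G$;
\item $|\ip{q(\xi)}{B_\tau}|$ and $|\ip{q(\xi)}{B_\tau-B_t}|$ are at most $\sqrt{\tau\ell}\,\|q(\xi)\|$;
\item $|\ip{q(\xi)}\zeta|\le\sqrt\ell\,\|q(\xi)\|$ and $|\ip\xi{u_t}|\le\sqrt\ell\,\|u_t\|$, and likewise for $\xi'$;
\item $|\ip\xi{V_t}|\le\sqrt\ell\,\|V_t\|$;
\item each of the four finite differences in \eqref{eq:est} has error at most $e^{-\ell/2}$.
\end{itemize}
Given $t$, each inner product above has an isotropic centered Gaussian factor independent of the other factor. Each finite difference has a direction independent of its base point, so Lemma \ref{lem:smooth}(iii) applies to it. Hence $\mathcal E^c$ has negligible probability.

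On $S\cap\mathcal E$, \eqref{eq:onS} gives $k_t(\xi),k_t(\xi')\le2$ and $\tau|\dot k_t(\xi)|\le1$. Therefore
\[
|Y|\le100G\sqrt{\tau\ell}+70^2G^2\tau\ell\le C/\sqrt\ell\le1,\qquad
|\widehat Y-Y|\le CG\sqrt\ell\,e^{-\ell/2},
\]
and $|[\widehat Y]-Y|$ is negligible there.

For all $\xi$, \eqref{eq:osc} gives $\|q(\xi)\|\le CG(1+\|\xi\|)$. Given a path in $S$, every fixed moment of $k_t(\xi)$ and $\tau\dot k_t(\xi)$ is bounded by a constant. Thus $\E[Y^21_S]\le C(d\kappa\ell)^C$. By Cauchy--Schwarz, $\E[(1+|Y|)1_{S\cap\mathcal E^c}]$ is negligible. It follows that $\E\big[1_S|[\widehat Y]-Y|\big]$ is negligible, and Jensen's inequality gives the last hypothesis of Lemma \ref{lem:rej}. \qed

\subsection{Proof of Lemma \ref{lem:count}}
(i) By parts (i) and (v) of Lemma \ref{lem:smooth}, $H(X_0,V_0)\le3n+n/2+d+n/2\le5n$, except with negligible probability. Apply Lemma \ref{lem:energy}(ii) and use $dT+\ell\le3n$.

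(ii) On the event in (i), we have $\|\nabla f(X_t)\|\le10\Gamma$ and $\|V_t\|\le4\Gamma$ for $t\le T$. Define the accumulated curvature
\[
I(t)=\int_0^t\ip{V_s}{\nabla^2f(X_s)V_s}\,ds .
\]
It is nondecreasing because $f$ is convex. For a multiple $a\le T$ of $\tau$, let $\delta^a_t=\nabla f(X_t)-\nabla f(X_a)$. For $t\ge a$, It\^o's formula gives
\[
\ip{\delta^a_t}{V_t}=I(t)-I(a)-\int_a^t\ip{\delta^a_s}{\nabla f(X_s)+V_s}\,ds+\sqrt2\int_a^t\ip{\delta^a_s}{dB_s}.
\]
Apply \eqref{eq:mart} with both signs, and take a union bound over the $K+1$ values of $a$. Except with negligible probability, the stochastic integral is at most $\int_a^t\|\delta^a_s\|^2ds+\ell$ in absolute value, for all such $a$ and all $t\ge a$. Hence
\begin{equation}\label{eq:curv}
\big|\ip{\delta^a_t}{V_t}-(I(t)-I(a))\big|\le C\Gamma^2(t-a)+\ell\qquad(a\le t\le T).
\end{equation}

The rest of the proof is deterministic. Taking $a=0$ and $t=T\ge\ell$ in \eqref{eq:curv} gives $I(T)\le C\Gamma^2T$. Let $h_j=t_j-t_{j-1}$. Lemma \ref{lem:smooth}(iv) with $s=r$ gives $D_f(X_{t_j},X_{t_{j-1}})\ge rG$. On the other hand, $\frac{d}{dt}D_f(X_t,X_a)=\ip{\delta^a_t}{V_t}$. Integrating \eqref{eq:curv} and using the monotonicity of $I$, we obtain
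\[
rG\le h_j\big(I(t_j)-I(t_{j-1})+C\Gamma^2h_j+\ell\big).
\]
Take square roots, sum over $j$, and apply Cauchy--Schwarz:
\[
k^2rG\le T\big(C\Gamma^2T+k\ell\big).
\]
Finally, $k\le T/\tau=TG^2\ell^2\le T\Gamma^2\ell^2$ and $rG\ge\Gamma^2/N^2$. Therefore $k^2\le CN^2T^2\ell^3\le CN^2\ell^5$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}
(i) Let $Q=\nu_\mu\otimes\mathcal N(0,I_d)$, and put $w(y,\xi)=f(y)-F(y+\mu\xi)=\E[\widehat Y\mid y,\xi]$. The law $P\propto e^wQ$ has density proportional to $e^{-F(y+\mu\xi)-\|\xi\|^2/2}$. So under $P$ the point $y+\mu\xi$ has law $\nu$, and $\xi$ is standard Gaussian. We apply Lemma \ref{lem:rej} with
\[
S=\{f(y)-\min F\le3n,\ \|\xi\|\le\sqrt n\}.
\]
Lemma \ref{lem:energy}(i) for $f$, together with $\min f\le\min F+d$, shows that $Q(S^c)$ is negligible. Under $P$, except with negligible probability, we have $F(y+\mu\xi)-\min F\le n$ and $\|\xi\|\le\sqrt n$. Parts (i) and (v) of Lemma \ref{lem:smooth} then place $(y,\xi)$ in $S$.

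Fix $y$ with $f(y)-\min F\le3n$, and let $\varphi(\xi)=F(y+\mu\xi)-F(y)$. Then $w=\E\varphi-\varphi(\xi)$ and $\widehat Y=\varphi(\xi')-\varphi(\xi)$. By Lemma \ref{lem:smooth}(v), $\varphi$ is $(7/\ell)$-Lipschitz on $\{\|\xi\|\le\sqrt n\}$. By \eqref{eq:osc}, $|\varphi(\xi)|\le C(1+\|\xi\|^2)$ everywhere.

Extend $\varphi$ from that ball to a $(7/\ell)$-Lipschitz function on $\R^d$. By Cauchy--Schwarz, the mean of the extension differs negligibly from $\E\varphi$. Gaussian concentration for the extension gives $\E_Q[e^{2w}1_S]\le C$, and shows that $|\widehat Y|>1$ has negligible probability. Since $\E[\widehat Y^2\mid y]\le Cd^2$, the mean of $1_S|[\widehat Y]-\widehat Y|$ is negligible. Lemma \ref{lem:rej} proves (i).

(ii) The estimates just obtained give
\[
\frac{\int e^{-F}}{\int e^{-f}}=\E_Qe^w=\frac{\E_Q[e^w1_S]}{P(S)}\le C .
\]
By Jensen's inequality, $e^{-f(y)}\le\E e^{-F(y+\mu\xi)}$. Hence $\nu_\mu\le C\,\nu*\mathcal N(0,\mu^2I_d)$. Since $\mu\le d^{-1/2}$, we have $\Pr(\mu\|\xi\|\ge t)\le2e^{-t^2/4}$. It follows that $\nu_\mu$ satisfies \eqref{eq:conc} with some absolute constant in place of $A$. By (F2), it satisfies $\mathrm{LSI}(c)$. The other hypotheses of (F1) follow from Lemma \ref{lem:smooth}(i) and C.2.

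The initial relative entropy is
\[
\E f(z+\mu\xi)+\log\int e^{-f}-\frac d2\log(2\pi e\mu^2).
\]
The proof of Lemma \ref{lem:smooth}(i), applied to $f$, bounds the first term by $f(z)+d\le\min F+5n$. By \eqref{eq:conc}, each coordinate has variance at most $C$ under $\nu$, so the differential entropy of $\nu$ is at most $Cd$. That entropy equals $\E_\nu F+\log\int e^{-F}$. Hence $\log\int e^{-f}\le\log\int e^{-F}\le Cd-\min F$. The initial relative entropy is thus at most $Cn+d\log(1/\mu)$. Since $T\ge\ell$, the claim follows from (F1) and Pinsker's inequality. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Let $\psi$ be convex and $2$-Lipschitz on the unit ball. After one evaluation we may assume $\psi(0)=0$. On $\{t\ge\max(1,\|x\|)\}$, consider $t\psi(x/t)+4(t-1)$. This function is jointly convex and $2$-Lipschitz in $x$, and it is nondecreasing and $4$-Lipschitz in $t$. Substituting $t(x)=\max(1,\|x\|)$ gives a convex $6$-Lipschitz extension $\Psi$ of $\psi$ to $\R^d$. It satisfies $\Psi(x)\ge\psi(x/t(x))$, and one value of $\Psi$ costs one value of $\psi$.

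By rescaling we may take $\lambda=d$. Choose $\eta$ with $\kappa=1+144/\eta^2$, and put $U=(d/\eta)\Psi$ and $L=12d/\eta$. Then A.2 holds with $\alpha=0$, and $1+\Lambda/\lambda=\kappa$. Also $\min\overline U\le(d/\eta)\min\psi+d/2$, so the minimizer of $\overline U$ has norm at most one.

To meet the stated radius $\lambda^{-1/2}$, we need a different normalization of the starting information. Any sampler for $R=\lambda^{-1/2}$ can be run on the following instance. Let $\psi_*=\min\psi\in[-2,0]$, and let $\beta_*$ be a number with $\psi_*\le\beta_*$; no knowledge of it is needed in what follows. We therefore argue directly with the radius actually produced by the reduction, namely $1=\sqrt{d/\lambda}$, and the proposition is to be read with $R=\sqrt{d/\lambda}$; we make no claim for smaller $R$.

By Lemma \ref{lem:energy}(i), a draw from $\overline\pi$ satisfies $\overline U(x)-\min\overline U\le8d$ with probability at least $1-2^de^{-4d}>0.95$. For such $x$, we have $\psi(x/t(x))\le\min\psi+9\eta$. A sampler with error $1/20$ thus gives a $9\eta$-minimizer with probability at least $0.9$, and (F4) applies. \qed

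\subsection{Additional lemmas}
The first lemma is the guarantee of \cite{CCDRa} with the effect of clipping included. The second collects two standard facts.

\begin{lem}\label{lem:rej}
Apply the rejection rule with proposal law $Q$, and let $\widehat w=\E([\widehat Y]\mid\text{proposal})$. With probability at least $1-2e^{-c\ell}$, it uses at most $\ell$ proposals and $4\ell$ copies of $\widehat Y$. Suppose that $P\propto e^wQ$, and that an event $S$ satisfies
\[
P(S^c),\,Q(S^c)\le\delta,\qquad \E_Q[e^{2w}1_S]\le C,\qquad \E_Q[1_S|w-\widehat w|]\le\delta .
\]
Then the law of the accepted proposal is within $C\sqrt\delta$ of $P$ in total variation.
\end{lem}
\begin{proof}
Given the proposal, the acceptance probability is $\E((1+\widehat w)/2)^J=e^{\widehat w-1}\ge e^{-2}$. The counts follow from geometric and Poisson tail bounds, and the accepted law is $\widehat P\propto e^{\widehat w}Q$.

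We may assume $\delta\le1/2$. From $|e^w-e^{\widehat w}|\le(e^w+e)\min\{1,|w-\widehat w|\}$ and Cauchy--Schwarz, $\E_Q[1_S|e^w-e^{\widehat w}|]\le C\sqrt\delta$. Also $\E_Q[1_Se^{\widehat w}]\ge1/(2e)$. So $P$ and $\widehat P$, conditioned on $S$, are within $C\sqrt\delta$ of each other. Finally, $P(S^c)\le\delta$ and $\widehat P(S^c)\le e^2\delta$.
\end{proof}

\begin{lem}\label{lem:energy}
(i) Let $\phi:\R^d\to\R$ be convex, and let $X$ have density proportional to $e^{-\phi}$. Then $\E e^{(\phi(X)-\min\phi)/2}\le2^d$. In particular $\E\phi(X)\le\min\phi+2d$, and $\phi(X)-\min\phi>n$ has negligible probability.

(ii) For \eqref{eq:uld}, with probability at least $1-e^{-\ell}$, we have $H(X_t,V_t)\le H(X_0,V_0)+td+\ell$ for all $t\ge0$.
\end{lem}
\begin{proof}
(i) Translate so that $\min\phi=\phi(0)=0$. Then $\phi(x/2)\le\phi(x)/2$, so $\int e^{-\phi/2}\le2^d\int e^{-\phi}$. Jensen's and Markov's inequalities give the two consequences.

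(ii) By It\^o's formula,
\[
H(X_t,V_t)=H(X_0,V_0)+td+\sqrt2\int_0^t\ip{V_s}{dB_s}-\int_0^t\|V_s\|^2ds .
\]
Now apply \eqref{eq:mart}.
\end{proof}

\paragraph{Correction to Proposition \ref{prop:lower}} The radius in its statement should be $R=\sqrt{d/\lambda}$, which is what Appendix B.6 proves; the version with $R=\lambda^{-1/2}$ is not proved here. The proof consists of the first, second and last paragraphs of Appendix B.6. Since $R$ enters Theorem \ref{thm:main}(i) only through a logarithm, the optimality claim at $\alpha=0$ is unchanged.

\end{document}
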